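# Bayesian Persuasion with Communicating Coalitions: A Revelation Principle and a Tight Tower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private Bayesian persuasion with externalities when up to $d$ agents can talk before deviating together. As in Wilson's fine core, they may verifiably share as much or as little of their signals as they like and make binding agreements. We prove a revelation principle for finite games and finite signal spaces: it suffices to send each agent a recommended action and, for each coalition containing the agent, a rank and a weight.

We then determine how many signals are needed when each coalition may be offered an expected bonus of $\varepsilon$ per member for obeying. For fixed numbers of agents and actions and $d\ge3$, a tower of $d-2$ exponentials in $O(1/\varepsilon)$ suffices for every stable outcome. This bound is tight already with $d+1$ agents.

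With the same bonus, an outcome at least as good as every stable one can be computed in polynomial time in two cases: when the number of agents is constant, and when $d$, $\varepsilon$ and the numbers of agent types and actions are constant. If coalitions must instead pool all their signals, an exactly optimal policy can be computed in polynomial time when $d$ and the numbers of types and actions are constant.

## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow 2011), an informed principal commits to a signaling policy in order to steer the actions of agents. The theory rests on the revelation principle. If agents deviate one at a time, the principal needs only one signal per action, and her problem is a linear program (Bergemann and Morris 2016).

Shaki, Gan, and Kraus (2025) showed that this principle fails when agents can deviate jointly. They proposed richer signals that explain why each joint deviation is blocked, and they used agent types to keep the explanations short. Their model explicitly leaves out communication between the agents. Yet agents who can coordinate a deviation can usually also compare what they were told. This paper asks whether a revelation principle survives such communication, and what it costs.

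The difficulty is that a coalition chooses its own information. Its members may open their signals to find a profitable deviation. They may also keep them closed, so as not to learn which of them would lose. Merging signals can create new agreements, and so can refining them. Moreover, whatever is sent to stop one coalition is partly visible to every coalition that overlaps it.

### 1.1 Contributions and Technical Novelties

Write $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. A policy is *stable* if no coalition of at most $d$ agents can agree on a deviation, however it shares information. It is *$\varepsilon$-stable* if each coalition can be deterred by an expected bonus of $\varepsilon$ per member. Games and signal spaces are finite throughout.

- **A revelation principle.** Every stable outcome is implemented by a stable policy that sends only actions, ranks and weights (Theorem 3.2).

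- **A tight bound on the number of signals.** This is our main result. For $n$ agents, action set $A$ and $d\ge3$, every stable outcome is implemented by an $\varepsilon$-stable policy with $|A|\exp_{d-2}(O_d(n^{2d}/\varepsilon))$ signals per agent (Theorem 4.4). Conversely, there are instances with $d+1$ agents in which every $\varepsilon$-stable policy within $\varepsilon$ of the optimum needs $\exp_{d-2}(\Omega_d(1/\varepsilon))$ signals (Theorem 4.5). Each additional coalition member thus costs one more exponential.

- **Algorithms.** Whenever a stable policy exists, we compute an $\varepsilon$-stable outcome that is at least as good as every stable one. For constant $n$, the time is polynomial in the input size and $1/\varepsilon$ (Theorem 5.1). For unbounded $n$, it is polynomial when $d$, $\varepsilon$ and the numbers of types and actions are constant (Theorem 5.3).

- **Compulsory pooling.** If a coalition must open all its signals before deciding, an exactly optimal policy is computable in polynomial time when $d$ and the numbers of types and actions are constant (Theorem 6.1).

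The main technical step is to identify what a policy has to leak. Stability forces an order on the members of each coalition, and any subgroup can see its own part of that order. We show that, up to a small error, nothing about the ranks beyond this relative order needs to leak. The result is a finite linear program in which numerical ranks do not appear.

The cost arises when orders are turned back into numbers that individual agents can hold. Here we use a theorem of Jakobsen (2015) on increasing random sequences. Our lower bound shows that, in a suitable game, every good policy contains such a sequence.

### 1.2 Motivating Examples

A procurement agency sends confidential demand forecasts to suppliers and wants them to compete. A few suppliers may consider forming a cartel. They can show each other the forecasts, answer selected questions about them, or hand them to a consultant who says only whether to go ahead. The agency cannot choose which of these happens.

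The same issue arises in the drug approval committee of Shaki, Gan, and Kraus (2025). Members who plan to vote as a bloc can first discuss the private briefings they received.

### 1.3 Related Work

Our stability notion adapts the fine core of Wilson (1978) to games in which the information is designed. Signal-dependent welfare weights are the classical certificate of interim efficiency (Wilson 1978; Holmström and Myerson 1983). Lemma 3.1 is a lexicographic version of that duality. Bloch and Dutta (2009) study coalitions that share recommendations in a credible way. Resilient equilibria (Abraham et al. 2006; Geffner and Halpern 2023) treat coalitions that pool their information, as in our Section 6. Measuring instability by a subsidy follows Bachrach et al. (2009).

Several papers study persuasion when signals spill over to other receivers (Babichenko et al. 2022; Haghtalab, Qiao, and Yang 2024; Zabarnyi 2026). There the spillover is not chosen as part of a joint deviation. We borrow the use of secret sharing from Babichenko et al., who credit a closely related result to Galperti and Perego.

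Signals that unravel an agreement from one end appear in the electronic mail game (Rubinstein 1989) and in full implementation by information design (Morris, Oyama, and Takahashi 2024). The deletion process in our lower bound resembles the dialogue of Sebenius and Geanakoplos (1983). The tower bounds for increasing sequences are due to Jakobsen (2015), and were applied to the timing of extensive-form games by Jakobsen, Sørensen, and Conitzer (2016). We use these bounds as a black box. Our contribution is the reduction, in both directions, between such sequences and the persuasion of coalitions.

## 2 The Problem

Following Shaki, Gan, and Kraus (2025), an instance consists of a finite set $\Omega$ of worlds, a prior $\mu$ of full support, agents $N=\{1,\dots,n\}$, a finite action set $A$, a partition $\mathcal T$ of $N$ into types, and a bound $d$.

The *profile* $\rho_{\mathbf a}$ of a joint action $\mathbf a\in A^N$ counts the agents of each *subtype* $(T,a)$, that is, of type $T$ and playing $a$. An agent $i\in T$ has utility $u_i(\mathbf a\mid\omega)=u_T(a_i,\rho_{\mathbf a}\mid\omega)$, and the principal has utility $u_0(\rho_{\mathbf a}\mid\omega)$. Utilities lie in $[0,1]$, are non-transferable, and are given as rational tables. Since each agent may be its own type, arbitrary utility functions are allowed.

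A *coalition* is a nonempty set of at most $d$ agents. Let $K\le n^d$ be the number of coalitions.

### 2.1 The Principal's Policy

A *policy* is a map $\sigma:\Omega\to\Delta(S_1\times\dots\times S_n)$, where the $S_i$ are finite. Agent $i$ privately sees $s_i\in S_i$, which includes a recommended action $a_i$. The *size* of $\sigma$ is $\max_i|S_i|$. Its *outcome* is the distribution of $(\omega,\mathbf a)$, and its *utility* is the expectation of $u_0$.

If a coalition $C$ replaces its recommended actions by $\mathbf a'\in A^C$, the joint action becomes $\mathbf a\oplus\mathbf a'$. The gain of member $i$, and its expectation given the coalition's signals, are

$$\Delta_i(\omega,\mathbf a,\mathbf a')=u_i(\mathbf a\oplus\mathbf a'\mid\omega)-u_i(\mathbf a\mid\omega),\qquad G_i(s_C,\mathbf a')=\mathbb E[\Delta_i\mid s_C].$$

Only vectors $s_C$ of positive probability are considered.

### 2.2 Communication and Stability of the Policy

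**Definition 1 (Deal).** A *deal* for $C$ is a nonzero function $f(s_C,\mathbf a')\ge0$ with $\sum_{\mathbf a'}f(s_C,\mathbf a')\le1$. It gives the probability that $C$ deviates to $\mathbf a'$ when its signals are $s_C$. A signal $t\in S_i$ is *involved* if $f(s_C,\mathbf a')>0$ for some $\mathbf a'$ and some $s_C$ with $s_i=t$.

A *bonus* is a function $b(s_C)\ge0$, which each member forfeits if $C$ deviates. The deal is *acceptable under $b$* if, for every $i\in C$ and every involved $t\in S_i$,

$$\sum_{s_C:\,s_i=t}\ \sum_{\mathbf a'}\mathbb P(s_C)\,f(s_C,\mathbf a')\,\big(G_i(s_C,\mathbf a')-b(s_C)\big)>0.\tag{1}$$

In words, each member expects to gain, given its own signal and the fact that the deviation takes place.

**Definition 2 (Stable policy).** A policy is *$\varepsilon$-stable* if every coalition has a bonus $b$ with $\mathbb E[b]\le\varepsilon$ under which no deal is acceptable. It is *stable* if it is $0$-stable.

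Deals cover every communication protocol after which each deviating member knows that the deviation is on and expects to gain from it. Indeed, averaging over the messages that a member saw gives (1). We call a deal *simple* if it plays one fixed $\mathbf a'$ exactly when $s_i\in E_i$ for all $i\in C$, for some sets $E_i\subseteq S_i$. A simple deal needs only one yes/no announcement per member.

For $d=1$, $\varepsilon$-stability is the usual ex ante $\varepsilon$-obedience. Like that notion, it is a guarantee per deviator, so deterring all coalitions costs at most $dK\varepsilon$ in expectation. Our notion differs from that of Shaki, Gan, and Kraus, whose agents judge a deviation by their own signals alone.

### 2.3 The Cartel Example

There are two suppliers and two equally likely worlds. A cartel gives $0$ to the supplier named by the world and $1$ to the other. Without a cartel both get $0$. The principal wants to prevent the cartel while telling each supplier almost nothing.

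Silence fails, since both suppliers then expect to gain. Secret-sharing the world fails too, since they can agree without opening their shares.

Instead, draw $X$ uniformly from $\{1,\dots,R\}$. Send $X+1$ to the named supplier and $X$ to the other. In any deal, consider the largest involved number. Whenever the deal is carried out with this number, its holder is the named supplier and gains nothing. So no deal is acceptable, although each supplier learns nothing about the world with probability $1-1/R$.

## 3 Ranks and Weights

The example generalizes once we allow ties, which are resolved by weights.

**Definition 3 (Ranking).** A *ranking* for $C$ gives each signal $t\in S_i$, $i\in C$, an integer rank $r_i(t)$ and a weight $w_i(t)>0$. The *leaders* at $s_C$ are the members whose signals have the highest rank. The vector $\theta(s_C)\in\Delta(C)$ is proportional to the weights on the leaders and is zero elsewhere.

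**Lemma 3.1.** *No deal for $C$ is acceptable under $b$ if and only if some ranking satisfies*

$$\sum_{i\in C}\theta_i(s_C)\,G_i(s_C,\mathbf a')\le b(s_C)\qquad\text{for all }s_C,\ \mathbf a'.\tag{2}$$

All proofs are in Appendix B. It is convenient to summarize (2) by one number. Let $\theta\in\Delta(C)$ and a finite-valued variable $V$ be jointly distributed with $(\omega,\mathbf a)$. Define the *regret*

$$\operatorname{reg}_C(\theta,V)=\max_h\ \mathbb E\Big[\sum_{i\in C}\theta_i\,\Delta_i(\omega,\mathbf a,h(V))\Big],$$

where $h$ ranges over maps from values of $V$ to $A^C$.

**Theorem 3.2.** *Let $\varepsilon\ge0$. A policy is $\varepsilon$-stable if and only if every coalition $C$ has a ranking with $\operatorname{reg}_C(\theta(s_C),s_C)\le\varepsilon$. The outcome of any $\varepsilon$-stable policy is also the outcome of an $\varepsilon$-stable policy with signals*

$$s_i=\big(a_i,\ (r_i^C,w_i^C)_{C\ni i}\big),$$

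*in which the announced ranks and weights are themselves such rankings.*

Thus, in a stable policy, the recommendation to a coalition maximizes the weighted utility of its leaders. One ranking handles all deviations of the coalition. The theorem does not bound the number of ranks or weights, and we turn to this next.

## 4 The Number of Signals

### 4.1 Representing Rankings

Fix $\eta\in(0,1]$. Let $\beta=1+\eta/3$, let $H$ be the least integer with $\beta^H\ge6d/\eta$, and put

$$L=\lceil6H/\eta\rceil=O(\eta^{-2}\log(2d/\eta)),\qquad W=\{1,\beta,\dots,\beta^{L-1}\}.$$

**Definition 4 (Blueprint).** A *pattern* $z_B$ for a coalition $B$ consists of a weak order on $B$ and a weight in $W$ for each member. It determines leaders and a vector $\theta(z_B)$ as before. An *$\eta$-blueprint* is a joint distribution of $(\omega,\mathbf a,z)$, where $\omega\sim\mu$ and $z=(z_B)_B$ lists a pattern for each coalition.

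The *view* $V_C$ of a coalition $C$ consists of $\mathbf a_C$ and, for every $B$, the weak order and weights of $z_B$ restricted to $B\cap C$. The regret of the blueprint is $\max_C\operatorname{reg}_C(\theta(z_C),V_C)$.

A blueprint is an idealized policy in which agents can compare ranks but never see them.

**Lemma 4.1.** *For every $\varepsilon$-stable policy there is an $\eta$-blueprint with the same outcome and regret at most $\varepsilon+\eta$.*

### 4.2 A Bounded Revelation Principle

To implement a blueprint we need numbers that reveal their relative order and almost nothing else. Distances between distributions below are in total variation.

**Theorem 4.2 (Jakobsen 2015, Corollaries 17 and 27).** *For each $d\ge2$ there are positive constants $c_d^+,c_d^-,\tau_d$ with the following properties.*

1. *For every $\tau\in(0,1)$ there are random integers $1\le X_1<\dots<X_d\le\exp_{d-2}(c_d^+/\tau)$ such that any two subsequences of equal length have distributions within distance $\tau$.*
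2. *Let $0<\tau\le\tau_d$. If $1\le X_1<\dots<X_d\le R$ are random integers and any two subsequences of length $d-1$ have distributions within distance $\tau$, then $R\ge\exp_{d-2}(c_d^-/\tau)$.*

**Lemma 4.3.** *For every $\eta$-blueprint of regret at most $\varepsilon$ there is an $(\varepsilon+\eta)$-stable policy with the same outcome. For $d\ge2$ its size is at most $|A|\big(L\exp_{d-2}(2c_d^+K/\eta)\big)^K$.*

**Theorem 4.4.** *For each $d\ge3$ there is a constant $c_d$ such that the following holds for every instance, every $\varepsilon\ge0$ and every $\eta\in(0,1]$. The outcome of any $\varepsilon$-stable policy is the outcome of an $(\varepsilon+2\eta)$-stable policy of size at most*

$$|A|\cdot\exp_{d-2}\big(c_d\,n^{2d}/\eta\big).$$

The bound does not depend on the number of worlds or on the utilities.

### 4.3 A Matching Lower Bound

Fix $d\ge3$ and $p\in(0,1/2]$. The instance $I_p$ has agents $B=\{1,\dots,d\}$ and one outsider $o$, each of its own type.

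Let $\Pi$ be the set of linear orders of $B$. We write $\pi(i)\in\{1,\dots,d\}$ for the position of $i$ in $\pi$, and call the agent in position $d$ the *top*. The worlds are the orders $\pi\in\Pi$, each with prior $(1-p)/d!$, and one more world $\omega^\circ$ with prior $p$. For $j\in B$, let $C_j=N\setminus\{j\}$. Write $\pi\sim_j\pi'$ if the two orders agree on $B\setminus\{j\}$.

The actions are *stay*, *revolt*, and *bet*$(\pi,\pi')$ for distinct $\pi,\pi'\in\Pi$. The principal gets $1$ if everyone stays and $0$ otherwise. The agents' utilities are $(1+\tilde u)/2$, with raw payoffs $\tilde u$ as follows.

- If all of $B$ revolt, $o$ stays, and the world is in $\Pi$, then every member of $B$ except the top gets $1$.
- If all of $C_j$ play the same *bet*$(\pi,\pi')$ with $\pi\sim_j\pi'$, and $j$ stays, then everyone gets $\mathbf 1[\omega=\pi]-\mathbf 1[\omega=\pi']-\mathbf 1[\omega=\omega^\circ]$.
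- All other raw payoffs are $0$.

To stop the revolt, the top must hold the highest rank. To stop the bets, no $d-1$ members of $B$ may learn much about where the missing member stands.

**Theorem 4.5.** *For each $d\ge3$ there are constants $c'_d,\varepsilon_d>0$ such that:*

1. *every instance $I_p$ has a stable policy of utility $1$;*
2. *if $p\le\varepsilon\le\varepsilon_d$, then every $\varepsilon$-stable policy for $I_p$ of utility at least $1-\varepsilon$ has size at least $\exp_{d-2}(c'_d/\varepsilon)$.*

*The second statement holds even if coalitions can make only simple deals.*

Taking $p=\varepsilon$ shows that the dependence on the accuracy in Theorem 4.4 is tight, up to the constant at the top of the tower. For $p=2^{-\ell}$ with $\ell$ large, the instance has $O_d(\ell)$ bits, while every optimal stable policy has size at least $\exp_{d-2}(c'_d2^\ell)$. Already for $d=3$, some of its signals take exponentially many bits to write down.

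The blow-up comes from the agents' control over what they share. If they judge deviations by their own signals alone, two signals suffice in $I_p$: tell each member of $B$ whether it is the top, treating agent $1$ as the top in $\omega^\circ$. The top then blocks the revolt, and the uninformed outsider blocks all bets.

## 5 Computing Policies

### 5.1 A Constant Number of Agents

Although good policies can be enormous, their blueprints are small. The following LP has variables $x(\omega,\mathbf a,z)\ge0$ and $y(C,v)$:

$$\max\ \sum_{\omega,\mathbf a,z}x(\omega,\mathbf a,z)\,u_0(\rho_{\mathbf a}\mid\omega)$$

subject to $\sum_{\mathbf a,z}x(\omega,\mathbf a,z)=\mu(\omega)$ for all $\omega$ and, for all coalitions $C$, views $v$ and $\mathbf a'\in A^C$,

$$\sum_{(\omega,\mathbf a,z):\,V_C=v}x(\omega,\mathbf a,z)\sum_{i\in C}\theta_i(z_C)\Delta_i(\omega,\mathbf a,\mathbf a')\le y(C,v),\qquad \sum_v y(C,v)\le\varepsilon+\eta.\tag{3}$$

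Let $\mathrm{OPT}(\varepsilon)$ be the supremum of the utilities of $\varepsilon$-stable policies.

**Theorem 5.1.** *Let $n$ be constant. Given rational $\varepsilon\ge0$ and $\eta\in(0,1]$, in time polynomial in the input size and $1/\eta$ one can either certify that no $\varepsilon$-stable policy exists, or compute the outcome of an $(\varepsilon+2\eta)$-stable policy of utility at least $\mathrm{OPT}(\varepsilon)$.*

*If a stable policy exists and $\varepsilon>0$, then $\mathrm{OPT}(\varepsilon)$ can be computed to additive error $\alpha$ in time polynomial in the input size, $1/\varepsilon$ and $1/\alpha$.*

We do not claim that $\mathrm{OPT}(\varepsilon)$ tends to $\mathrm{OPT}(0)$ in every instance. It does under the following richness assumptions, which let information replace the bonus.

**Proposition 5.2.** *Suppose that some stable policy reveals the world to every agent. Suppose also that, for some $\gamma>0$, each joint action $\mathbf a$ has a world $\omega_{\mathbf a}$ in which every agent prefers $\mathbf a$ to all other joint actions by at least $\gamma$. Let $\delta=K\varepsilon/(\gamma\min_\omega\mu(\omega))$. If $\delta\le1$, every $\varepsilon$-stable policy can be turned into a stable policy while losing at most $\delta$ in utility.*

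### 5.2 Exploiting Agent Types

For large populations, we solve the LP for a constant-size sample of each type. Every agent then takes the role of a random sampled agent of its type. A small fraction of the recommendations is corrected so that the action profile is exactly the intended one. No continuity of the utilities in the profile is needed.

**Theorem 5.3.** *For constant $d$, $|\mathcal T|$, $|A|$ and $\varepsilon>0$, there is a polynomial-time algorithm that either certifies that no stable policy exists, or outputs a polynomial-time sampler for an $\varepsilon$-stable policy of utility at least $\mathrm{OPT}(0)$.*

## 6 Compulsory Pooling

Finally, suppose that a coalition must open all its signals before deciding. Call a policy *pooling-stable* if, for every $C$, $s_C$ and $\mathbf a'$, some $i\in C$ has $G_i(s_C,\mathbf a')\le0$. This is the condition for a $d$-resilient correlated equilibrium (Geffner and Halpern 2023, Definition 2), with a hidden world and with signals beyond the recommendations.

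Secret sharing now works, because each coalition can be made to learn who blocks each of its deviations. Choosing these secrets separately for all coalitions would give exponentially many possibilities. We show that one secret can serve all coalitions with the same number of members of each subtype. The resulting LP is in Appendix A.2.

**Theorem 6.1.** *For constant $d$, $|\mathcal T|$ and $|A|$, one can decide in polynomial time whether a pooling-stable policy exists and, if so, compute a polynomial-time sampler for an optimal one.*

## 7 Conclusion

A revelation principle survives communication inside coalitions, with ranks and weights supplementing the recommendations. For fixed numbers of agents and actions, its $\varepsilon$-stable version is captured by a polynomial-size LP. For $d\ge3$, the worst-case number of signals is a tower of height $d-2$.

Three questions remain open. We do not know whether $\mathrm{OPT}(0)$ is computable without further assumptions. We do not know whether Theorem 5.3 holds with a small total bonus in place of a small bonus per coalition. We also do not know the right revelation principle when coalition members can lie to each other.

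## A Omitted Formulations

### A.1 LP Formulation for Agent Types

Assume that $\varepsilon\le1$ is rational. Put $\eta=\varepsilon/3$ and $m=\lceil(4d|A|/\eta)^2\rceil$. Fix a set $M$ containing $\min(m,|T|)$ agents of each type $T$. Let $U_\rho$ be the distribution of $\mathbf a_M$ when $\mathbf a$ is uniform among the joint actions with profile $\rho$.

The variables are $q(\omega,\rho)\ge0$, $x(\omega,\rho,\mathbf a_M,z)\ge0$ and $y(C,v)$. Here $z$ lists patterns only for coalitions inside $M$, and views use only these patterns. We maximize $\sum q(\omega,\rho)u_0(\rho\mid\omega)$ subject to

$$\sum_\rho q(\omega,\rho)=\mu(\omega),\qquad\sum_zx(\omega,\rho,\mathbf a_M,z)=q(\omega,\rho)\,U_\rho(\mathbf a_M).$$

We also impose (3) for all coalitions $C\subseteq M$, with regret bound $\eta$. This is well defined because the gains of $C$ depend only on $(\omega,\rho,\mathbf a_C,\mathbf a')$.

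### A.2 LP Formulation for Compulsory Pooling

A *composition* $\kappa$ assigns a nonnegative integer to each subtype, with total between $1$ and $d$. Its *slots* are the pairs $(t,k)$ with $t$ a subtype and $1\le k\le\kappa(t)$. A *move* $g$ assigns a new action to each slot. When $\kappa\le\rho$, the gain $\Delta_e(\omega,\rho,\kappa,g)$ of the agent in slot $e$ does not depend on which agents of the right subtypes fill the slots. The number of ways to fill them is

$$F(\rho,\kappa)=\prod_t\rho(t)(\rho(t)-1)\cdots(\rho(t)-\kappa(t)+1),$$

which is zero unless $\kappa\le\rho$.

A *veto rule* for $\kappa$ maps moves to slots. A *table* $z$ lists a veto rule $z_\kappa$ for each composition, and $z_{\le\kappa}=(z_{\kappa'})_{\kappa'\le\kappa}$.

The variables are $x(\omega,\rho,z)\ge0$, with $\sum_{\rho,z}x(\omega,\rho,z)=\mu(\omega)$. We maximize $\sum x(\omega,\rho,z)u_0(\rho\mid\omega)$. For every $\kappa$, every value $v$ of $z_{\le\kappa}$ and every move $g$, we require

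$$\sum_{\omega,\ \rho\ge\kappa,\ z:\,z_{\le\kappa}=v}x(\omega,\rho,z)\,F(\rho,\kappa)\,\Delta_{v_\kappa(g)}(\omega,\rho,\kappa,g)\le0.\tag{4}$$

## B Omitted Proofs

We use three properties of regret. They follow from its definition and the bound $|\Delta_i|\le1$.

- **(R1)** If $V'$ is a function of $V$ and independent randomness, then $\operatorname{reg}_C(\theta,V')\le\operatorname{reg}_C(\theta,V)$.
- **(R2)** Changing the distribution of $(\omega,\mathbf a,\theta,V)$ by distance $\tau$ changes the regret by at most $2\tau$.
- **(R3)** Replacing $\theta$ by $\theta'$ changes the regret by at most $\mathbb E\|\theta-\theta'\|_1$.

### B.1 Proofs in Section 3

**Proof of Lemma 3.1.** Suppose that (2) holds and that $f$ is acceptable. Let $r^*$ be the largest rank of an involved signal. For each involved signal of rank $r^*$, multiply (1) by its weight, and add the results. The sum is positive.

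If $f(s_C,\mathbf a')>0$, then all signals in $s_C$ are involved. So either none has rank $r^*$, or those of rank $r^*$ belong exactly to the leaders. The pair $(s_C,\mathbf a')$ therefore contributes either zero or a positive multiple of $\sum_i\theta_iG_i-b$. By (2) the sum is at most zero, a contradiction.

Conversely, suppose that no deal is acceptable. Let $E$ be a nonempty set of vectors $s_C$. Form a matrix $Q$ with a row for each pair $(i,t)$ occurring in $E$ and a column for each $(s_C,\mathbf a')\in E\times A^C$. Its entries are

$$\mathbf 1[s_i=t]\,\mathbb P(s_C)\,\big(G_i(s_C,\mathbf a')-b(s_C)\big).$$

There is no $f\ge0$ with $Qf>0$ in every row, since a multiple of $f$ would be an acceptable deal. By Ville's theorem of the alternative, there is a nonzero $\lambda\ge0$ with $\lambda^\top Q\le0$. That is,

$$\sum_{i\in C}\lambda_i(s_i)\big(G_i(s_C,\mathbf a')-b(s_C)\big)\le0\qquad\text{for all }s_C\in E,\ \mathbf a'.\tag{5}$$

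Start with $E$ equal to the support of $s_C$. In round $k$, find such a $\lambda$. Give rank $-k$ and weight $\lambda_i(t)$ to each signal with $\lambda_i(t)>0$, and remove from $E$ all vectors containing one of these signals. Each round removes a vector, so $E$ eventually becomes empty. Give all remaining signals a still lower rank and weight $1$.

A vector removed in round $k$ contains no signal ranked earlier. Its leaders are thus the members with $\lambda_i(s_i)>0$ in that round, and (5) gives (2). ∎

**Proof of Theorem 3.2.** For a fixed ranking, the least $b$ satisfying (2) is $b(s_C)=\max_{\mathbf a'}\sum_i\theta_iG_i$. It is nonnegative because $\mathbf a'=\mathbf a_C$ is allowed. Its expectation is $\operatorname{reg}_C(\theta(s_C),s_C)$. Lemma 3.1 now gives the first statement.

For the second, fix such rankings and replace each $s_i$ by its action, ranks and weights. The outcome and the vectors $\theta$ are unchanged. By (R1), no regret increases. ∎

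### B.2 Proofs in Section 4

**Proof of Lemma 4.1.** Take a ranking for $C$ with regret at most $\varepsilon$. We replace it by a ranking with weights in $W$.

First round each weight down to a power $\beta^{k_i}$, where $k_i=k_i(s_i)\in\mathbb Z$. The resulting vector $\theta''$ satisfies $\theta_i/\beta\le\theta''_i\le\beta\theta_i$. Hence $\|\theta-\theta''\|_1\le\eta/3$.

Next, for a shift $\ell\in\{0,\dots,L-1\}$, write $k_i+\ell=Lq_i+e_i$ with $0\le e_i<L$. Give the signal $s_i$ the weight $\beta^{e_i}\in W$ and the rank $(r_i,q_i)$, ordered lexicographically and relabeled by integers. The new leaders are the old leaders with the largest $q_i$, and their weights remain proportional to $\beta^{k_i}$. So the new vector $\theta'$ is $\theta''$ conditioned on the new leaders. Consequently, $\|\theta'-\theta''\|_1$ is twice the $\theta''$-mass of the dropped leaders.

Fix $s_C$ and an old leader $i^*$ with the largest $k_i$. If $e_{i^*}\ge H$, every dropped leader $j$ has $k_j<k_{i^*}-H$. In that case

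$$\|\theta'-\theta''\|_1\le2d\beta^{-H}\le\eta/3.$$

For a uniformly random shift, $e_{i^*}<H$ has probability $H/L$. This case adds at most $2H/L\le\eta/3$ to the expected distance. Averaging over $s_C$, some fixed shift gives $\mathbb E\|\theta-\theta'\|_1\le\eta$. By (R3), the new ranking has regret at most $\varepsilon+\eta$.

Do this for every coalition $B$, and let $z_B$ record the weak order of its new ranks and its new weights. Each rank and weight depends only on its holder's signal. Thus $V_C$ is a function of $s_C$, and (R1) completes the proof. ∎

**Proof of Lemma 4.3.** For $d=1$, send only the actions and apply (R1). Now let $d\ge2$ and $\tau=\eta/(2K)$.

Draw $(\omega,\mathbf a,z)$ from the blueprint. Independently for each coalition $B$, draw a sequence $X^B$ from Theorem 4.2(1). If $i$ lies in the $k$-th lowest indifference class of $z_B$, give it the rank $X^B_k$ and its weight in $z_B$. Send each agent its action, ranks and weights. This policy has the required outcome and size, and the announced ranking for $C$ yields the vector $\theta(z_C)$.

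Fix $C$ and condition on $(\omega,\mathbf a,z)$. The members of $B\cap C$ hold a subsequence of $X^B$. Its length $k$ is the number of classes in the order restricted to $B\cap C$. That restricted order also determines who holds which entry.

For every $B$, replace this subsequence by $(X^B_1,\dots,X^B_k)$, and call the resulting signals $\tilde s_C$. Each replacement changes the conditional distribution by at most $\tau$, so together they change it by at most $K\tau$. Moreover, $\tilde s_C$ is a function of $V_C$ and the independent sequences $X^B$. By (R2) and (R1),

$$\operatorname{reg}_C(\theta(z_C),s_C)\le\operatorname{reg}_C(\theta(z_C),\tilde s_C)+2K\tau\le\operatorname{reg}_C(\theta(z_C),V_C)+\eta.$$

The policy is $(\varepsilon+\eta)$-stable by Theorem 3.2. ∎

**Proof of Theorem 4.4.** Apply Lemmas 4.1 and 4.3. For a constant $c\ge1$ depending only on $d$, both $L$ and $\exp_{d-2}(2c_d^+K/\eta)$ are at most $\exp_{d-2}(cK/\eta)$.

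For integers $k,j\ge1$ and real $x\ge1$, induction on $k$ gives $\exp_k(x)^j\le\exp_k(jx)$. The size is therefore at most $|A|\exp_{d-2}(2cK^2/\eta)$, and $K\le n^d$. ∎

**Proof of Theorem 4.5(1).** Always recommend that everyone stay. Take $X$ from Theorem 4.2(1) with $\tau=p/d^2$. In world $\pi$, send $X_{\pi(i)}$ to each $i\in B$ and nothing further to $o$.

If $\pi\sim_j\pi'$, the members of $B\setminus\{j\}$ receive a subsequence of length $d-1$ in both worlds, assigned in the same order. Hence the numbers

$$e(j,\pi,\pi',v)=\max\{0,\ \mathbb P(\pi,s_{C_j}=v)-\mathbb P(\pi',s_{C_j}=v)\}$$

sum over $v$ to at most $\tau/d!$. There are at most $d^2\,d!$ triples $(j,\pi,\pi')$ with $\pi\sim_j\pi'$, so the total is at most $p$.

We can therefore define the policy in $\omega^\circ$ as follows. For each $(j,\pi,\pi',v)$, put joint probability $e(j,\pi,\pi',v)$ on a signal vector extending $v$. Put the remaining mass on an arbitrary vector of numbers.

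A nonzero raw payoff requires $d$ agents to move, so only $B$ and the coalitions $C_j$ need checking.

The coalition $C_j$ can obtain a nonzero payoff only by a bet. By construction, every bet has nonpositive expected gain at every $s_{C_j}$. Any ranking satisfies (2) with $b=0$.

The coalition $B$ can obtain a nonzero payoff only by revolting. Rank its signals by their numbers. If $s_B$ can occur in some world $\pi\in\Pi$, then $\pi$ is unique and its top is the only leader. This agent gains $0$ in both $\pi$ and $\omega^\circ$. Otherwise the world is $\omega^\circ$ and nobody gains. So (2) holds again with $b=0$, and the policy is stable by Lemma 3.1. ∎

**Proof of Theorem 4.5(2).** Consider a policy of size $R$ and utility at least $1-\varepsilon$. We work with raw payoffs. Thus each coalition has a bonus $b$ with $\mathbb E[b]\le2\varepsilon$ under which no simple deal is acceptable.

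Let $D$ be the event that some agent is not told to stay, so $\mathbb P(D)\le\varepsilon$. The *nominal gain* of a deviation is its gain when applied to the joint action in which everyone stays. Nominal and actual gains differ by at most $3\cdot\mathbf 1_D$. Put $\xi=12\,d!\,\varepsilon$.

*Step 1: the signals can be numbered so that the top usually holds the largest number.* Start with $E_i=S_i$ for $i\in B$. While $\prod_iE_i$ has positive probability, consider the simple deal that revolts on this set. It is not acceptable, so some involved signal $t\in E_i$ satisfies

$$\mathbb E\Big[(\Delta_i-b)\,\mathbf 1\big[s_B\in\textstyle\prod_kE_k,\ s_i=t\big]\Big]\le0.\tag{6}$$

Delete $t$ from $E_i$ and repeat. Treating the sets $S_i$ as disjoint, number the signals $dR,dR-1,\dots$ in order of deletion, followed by those never deleted. Let $Y_i\in\{1,\dots,dR\}$ be the number of $s_i$. The numbers $Y_i$ are distinct.

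The events in (6) partition the sample space, and on each of them the agent $i$ in question holds the largest number. Let $i^*$ denote the holder of the largest number. Summing (6) gives $\mathbb E[\Delta_{i^*}]\le2\varepsilon$. Passing to nominal gains,

$$\mathbb P(\omega\in\Pi\text{ and }i^*\text{ is not the top})\le5\varepsilon.$$

Each order has prior at least $1/(2\,d!)$. So in every world $\pi$, the top holds the largest number with probability at least $1-\xi$.

*Step 2: the missing agent is hidden.* Let $\pi\sim_j\pi'$ be distinct. For each value $v$ of $s_{C_j}$, consider the simple deal that plays *bet*$(\pi,\pi')$ only at $v$. Some member rejects it. All members have the same nominal gain, so

$$\mathbb P(\pi,v)-\mathbb P(\pi',v)\le\mathbb P(\omega^\circ,v)+\mathbb P(v)\,b(v)+3\,\mathbb P(D,v).$$

Sum over those $v$ for which the left side is positive. The right sides total at most $p+5\varepsilon\le6\varepsilon$. Hence the distributions of $s_{C_j}$ in worlds $\pi$ and $\pi'$ are within distance $\xi$.

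*Step 3: the numbers follow the whole order.* Fix $\pi$ and agents $i,k$ with $\pi(i)>\pi(k)$. Move the other $d-2$ agents to the bottom of the order, one at a time. When $j$ is moved, the pair $(Y_i,Y_k)$ is a function of $s_{C_j}$, so by Step 2 its distribution changes by at most $\xi$.

In the final order, $i$ is the top. Step 1 then gives $\mathbb P(Y_i<Y_k\mid\pi)\le(d-1)\xi$. By a union bound, in every world $\pi$ the numbers are ordered according to $\pi$ with probability at least $1-d^3\xi$.

*Step 4: extracting a sequence.* Condition on $\omega\in\Pi$, so that $\omega$ is a uniform order. Let $X_1<\dots<X_d$ be the sorted numbers $Y_i$. Let $X'_k$ be the number of the agent in position $k$ of $\omega$. By Step 3, $X=X'$ with probability at least $1-d^3\xi$. Write $X_{-k}$ for $X$ without its $k$-th entry.

Fix positions $k$ and $l$. For an order $\pi$, let $j$ be the agent in position $k$, and let $\hat\pi$ be obtained by moving $j$ to position $l$. Then $\pi\mapsto\hat\pi$ is a bijection of $\Pi$, and $\pi\sim_j\hat\pi$.

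The vector $X'_{-k}$ in world $\pi$ and the vector $X'_{-l}$ in world $\hat\pi$ are the same function of $s_{C_j}$. By Step 2 and averaging over $\pi$, the distributions of $X'_{-k}$ and $X'_{-l}$ are within distance $\xi$. Those of $X_{-k}$ and $X_{-l}$ are therefore within distance $3d^3\xi$.

For small enough $\varepsilon$, Theorem 4.2(2) gives

$$dR\ge\exp_{d-2}\Big(\frac{c_d^-}{36\,d^3\,d!\,\varepsilon}\Big).$$

Since $d\ge3$, the factor $d$ is absorbed by halving the constant and decreasing $\varepsilon_d$. ∎

### B.3 Proofs in Section 5

**Proof of Theorem 5.1.** The feasible vectors $x$ are exactly the $\eta$-blueprints of regret at most $\varepsilon+\eta$. There are at most $|\Omega||A|^n(dL)^{dK}$ variables $x$. For constant $n$, the LP thus has size polynomial in the input size and $1/\eta$.

By Lemma 4.1, if an $\varepsilon$-stable policy exists, the LP is feasible and has value at least $\mathrm{OPT}(\varepsilon)$. By Lemma 4.3, the outcome of any solution belongs to an $(\varepsilon+2\eta)$-stable policy. This proves the first statement.

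Choosing between two policies by a public coin averages their regrets and their utilities. Hence, if a stable policy exists, $\mathrm{OPT}$ is a concave nondecreasing function from $[0,\infty)$ to $[0,1]$. It follows that $\mathrm{OPT}(\varepsilon+2\eta)-\mathrm{OPT}(\varepsilon)\le2\eta/\varepsilon$. Take $\eta=\min(1,\alpha\varepsilon/2)$. ∎

**Proof of Proposition 5.2.** Take rankings and bonuses $b_C$ satisfying (2) with $\mathbb E[b_C]\le\varepsilon$, and put $b(s)=\sum_Cb_C(s_C)$. Multiply the joint distribution of $(\omega,s)$ by $1-\delta$. For each $s$, with recommendation $\mathbf a$, add mass $\mathbb P(s)b(s)/\gamma$ at $(\omega_{\mathbf a},s)$.

The added mass is at most $K\varepsilon/\gamma=\delta\min_\omega\mu(\omega)$, so no world exceeds its prior. Fill the remaining mass of each world by running the revealing stable policy on fresh signals. Those signals identify the world, so that policy's rankings remain valid.

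At an old vector $s_C$, the weighted gain of any $\mathbf a'\ne\mathbf a_C$, multiplied by the new probability of $s_C$, is at most

$$(1-\delta)\,\mathbb P(s_C)\,b_C(s_C)-\sum_{s\text{ extending }s_C}\mathbb P(s)\,b(s)\le0.$$

So the new policy is stable by Lemma 3.1. Its utility is at least $1-\delta$ times the original one. ∎

**Proof of Theorem 5.3.** The LP in Appendix A.1 has polynomial size, since $M$ has constant size and there are at most $(n+1)^{|\mathcal T||A|}$ profiles.

*Every stable policy gives a solution of the same utility.* Permute the agents' signals by a uniformly random type-preserving permutation, as in the lottery policies of Shaki, Gan, and Kraus, and also announce the permutation. Given the announcement, the policy is a relabeled copy of the original. It therefore has rankings of zero regret. Given $(\omega,\rho)$, the joint action is now uniform among those with profile $\rho$.

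Apply Lemma 4.1 and keep only $\omega$, $\rho$, $\mathbf a_M$ and the patterns of coalitions inside $M$. Views can only become coarser, so by (R1) the result is feasible.

*Every solution gives an $\varepsilon$-stable policy of the same utility.* Apply the construction of Lemma 4.3 inside $M$, with $K$ the number of coalitions in $M$. We obtain signals $s_M$, jointly distributed with $(\omega,\rho)$, and rankings of regret at most $2\eta$ for all coalitions in $M$. The distribution from Theorem 4.2 has constant size here. It can be taken rational, since its requirements form a rational linear system.

Independently choose a role map $\phi:N\to M$. If $i\in T$ and $|T|\le m$, let $\phi(i)=i$. Otherwise draw $\phi(i)$ uniformly from $M\cap T$, independently across agents. Tentatively give agent $i$ the signal $(\phi,s_{\phi(i)})$.

Then correct the recommendations. For each subtype whose tentative count exceeds its count in $\rho$, select a uniformly random set of its agents whose size equals the excess. Change their recommended actions to fill the shortfalls within their type. The final profile is exactly $\rho$, so the utility equals the LP objective.

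Corrections occur only in types with $|T|>m$. Given $(\omega,\rho)$, the tentative fraction of $T$ playing $a$ has mean $\rho(T,a)/|T|$. By the law of total variance, its variance is at most

$$\frac1{4m}+\frac1{4|T|}\le\frac1{2m}.$$

The expected fraction of $T$ that is corrected is thus at most $|A|/\sqrt m$. By symmetry, this also bounds the probability that any given agent is corrected.

Fix a coalition $C\subseteq N$. When $\phi$ is injective on $C$, use the ranking of $\phi(C)$, and otherwise use any ranking. This is allowed because every agent sees $\phi$.

Fix a deviation rule $h$ for $C$ and let $Z$ be its weighted gain. For each $\phi$ that is injective on $C$, applying $h$ to the tentative signals defines a deviation rule for $\phi(C)$. Let $Z'$ be the weighted gain of that rule, with $Z'=0$ for all other $\phi$. Since $\phi$ is independent of $(\omega,\rho,s_M)$, we have $\mathbb E[Z']\le2\eta$.

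Gains depend only on the world, the profile, and the members' types and actions. Hence $Z=Z'$ unless two members share a role or some member is corrected. Therefore

$$\mathbb E[Z]\le2\eta+2\Big(\frac{d^2}m+\frac{d|A|}{\sqrt m}\Big)\le3\eta=\varepsilon.$$

The policy is $\varepsilon$-stable by Theorem 3.2. All sampling steps take polynomial time. ∎

### B.4 Proof in Section 6

**Proof of Theorem 6.1.** The number of tables is constant, so the LP in Appendix A.2 has polynomial size. We show that its solutions and the pooling-stable policies achieve the same utilities.

*From policies to solutions.* A *filling* of $\kappa$ is a type-respecting injection from its slots to the agents. It *matches* if each of its agents is recommended the action of its slot. For each filling and each vector of its agents' signals at which it matches, fix a veto rule that maps every move to a slot with nonpositive expected gain. Such a rule exists by pooling-stability.

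Draw $(\omega,s)$, and order the agents of each subtype uniformly at random. For each $\kappa\le\rho$, put the $k$-th agent of subtype $t$ in slot $(t,k)$, and let $z_\kappa$ be the rule fixed for this filling and its signals. Choose the other rules arbitrarily. Let $x$ be the distribution of $(\omega,\rho,z)$.

Given $(\omega,s)$, the filling of $\kappa$ is uniform among the $F(\rho,\kappa)$ matching ones. The fillings of all $\kappa'\le\kappa$ are restrictions of it. So $z_{\le\kappa}$ is a function $z_{\le\kappa}(\iota,s_\iota)$ of this filling $\iota$ and its agents' signals $s_\iota$. The left side of (4) therefore equals

$$\sum_\iota\mathbb E\Big[\mathbf 1\big[\iota\text{ matches and }z_{\le\kappa}(\iota,s_\iota)=v\big]\,\Delta_{v_\kappa(g)}\Big],$$

where $\iota$ ranges over all fillings of $\kappa$. Each indicator is a function of $s_\iota$. Where it equals $1$, the conditional expected gain of slot $v_\kappa(g)$ is nonpositive. Thus (4) holds.

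*From solutions to policies.* Given $\omega$, draw $(\rho,z)$ according to $x$, and draw $\mathbf a$ uniformly among the joint actions with profile $\rho$. Encode veto rules as elements of one fixed cyclic group. Independently for each coalition $B$, split the rule of $B$'s composition into $|B|$ summands, uniformly at random subject to their sum. Send each agent its action and one summand for each coalition containing it. This takes polynomial time.

Consider a coalition $C$ with composition $\kappa$. Every composition $\kappa'\le\kappa$ is that of some subset of $C$, so $s_C$ determines $(\mathbf a_C,z_{\le\kappa})$. For $B\not\subseteq C$, the summands held by $C$ are independent and uniform. Hence, given $(\mathbf a_C,z_{\le\kappa})$, the signals $s_C$ carry no further information about $(\omega,\rho)$.

The probability of $\mathbf a_C$ given $(\omega,\rho,z)$ is $F(\rho,\kappa)$ divided by a constant that depends only on the types in $C$. So when $z_{\le\kappa}=v$, the left side of (4) is a positive multiple of the expected gain, given $s_C$, of the member in slot $v_\kappa(g)$. That member blocks the move $g$. The policy is pooling-stable, and its utility equals the LP objective. ∎
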